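# Multivariate Matérn Cross-Covariances – A Contour Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral multivariate Matérn model of Yarger, Stoev and Hsing has explicit cross-covariances on the real line. They involve a Whittaker function when the directional measure is real, and Bessel and Struve functions or exponential integrals when it is imaginary. Existing derivations evaluate these cases separately. We obtain all of them from one application of Cauchy's theorem in a quadrant, which turns the spectral integral into two integrals of a single positive elementary function. The proof needs no Fourier inversion and no tabulated Fourier or Hilbert transform. It also evaluates the imaginary component for unequal smoothness and range parameters.

*Key words and phrases:* Cross-covariance functions, Matérn model, Whittaker function, contour integration.

## 1. Introduction and main ideas

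Multivariate Matérn models, beginning with Gneiting et al. (2010), describe several dependent processes, each of which has a Matérn covariance. Yarger, Stoev and Hsing (2023), hereafter YSH, constructed an asymmetric family of such models by factoring the spectral density. Their main result is the evaluation of its cross-covariances in one dimension. It comes in two parts, their Theorems 3.1 and 3.11, and we prove both in full.

Component $j$ of the model has inverse range $a_j>0$ and smoothness $\nu_j>0$. Using principal powers, put

$$
c_j^2=\frac{a_j^{2\nu_j}\Gamma(\nu_j+\frac12)}{\sqrt\pi\,\Gamma(\nu_j)},\qquad
g_{jk}(x)=c_jc_k\,(a_j+ix)^{-\nu_j-\frac12}(a_k-ix)^{-\nu_k-\frac12},
$$

with $c_j>0$. Given a Hermitian positive semidefinite matrix $(\sigma_{jk})$, the cross-covariance of components $j$ and $k$ is

$$
C_{jk}(h)=\Re(\sigma_{jk})\,C^{\Re}_{jk}(h)+\Im(\sigma_{jk})\,C^{\Im}_{jk}(h),
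$$

where

$$
C^{\Re}_{jk}(h)=\int_{\mathbb R}e^{ihx}g_{jk}(x)\,dx,\qquad
C^{\Im}_{jk}(h)=i\int_{\mathbb R}e^{ihx}g_{jk}(x)\operatorname{sign}(x)\,dx. \tag{1.1}
$$

Since $g_{jk}$ is integrable, both functions are continuous. Throughout, $a_\pm=(a_j\pm a_k)/2$ and $\nu_\pm=(\nu_j\pm\nu_k)/2$.

The main idea is to compute the two integrals together. As $g_{jk}(-x)=\overline{g_{jk}(x)}$, both are real, and

$$
C^{\Re}_{jk}(h)-iC^{\Im}_{jk}(h)=2\int_0^\infty e^{ihx}g_{jk}(x)\,dx. \tag{1.2}
$$

For $h\ge0$, we turn the path of integration onto the positive imaginary axis. There the integrand has one constant phase below the singularity $ia_j$ and another above it, so real and imaginary parts can be read off. The upper piece is the integral that defines the Whittaker function. The lower piece supplies the Struve function. When the singularity is a simple pole, the two pieces join into a principal value, which gives the exponential integrals.

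*The paper is organized as follows.* Section 2 carries out the rotation and compares it with earlier arguments. Section 3 derives the formulas of YSH and an extension to unequal parameters. Section 4 concludes.

## 2. Contour rotation and existing derivations – an overview

### 2.1 The rotation identity

Two observations reduce the range of lags and parameters that we have to consider. First, the substitution $x\mapsto-x$ in (1.1) gives

$$
C^{\Re}_{jk}(-h)=C^{\Re}_{kj}(h),\qquad C^{\Im}_{jk}(-h)=-C^{\Im}_{kj}(h). \tag{2.1}
$$

Second, both functions are *real-analytic in* $(\nu_j,\nu_k)\in(0,\infty)^2$. This is clear for the factor $c_jc_k$. The remaining integrals converge locally uniformly for complex $\nu_j,\nu_k$ with positive real parts, because

$$
|(a\pm ix)^{-s}|\le e^{\pi|\Im s|/2}(a^2+x^2)^{-\Re s/2},
$$

and so they are holomorphic there. A formula that is analytic in the smoothness therefore only needs to be checked on an interval.

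For $h\ge0$, define

$$
w(t)=2c_jc_k\,e^{-ht}\,|t-a_j|^{-\nu_j-\frac12}(t+a_k)^{-\nu_k-\frac12},
$$

$$
P_\epsilon=\int_0^{a_j-\epsilon}w(t)\,dt,\qquad Q_\epsilon=\int_{a_j+\epsilon}^\infty w(t)\,dt.
$$

When $\nu_j<\frac12$, the integrals $P:=P_0$ and $Q:=Q_0$ are finite.

**Proposition 2.1.** *Let $h\ge0$. If $\nu_j<\frac12$, then*

$$
C^{\Re}_{jk}(h)=\cos(\pi\nu_j)\,Q,\qquad
C^{\Im}_{jk}(h)=\tan(\pi\nu_j)\,C^{\Re}_{jk}(h)-P. \tag{2.2}
$$

*If $\nu_j=\frac12$, then $C^{\Im}_{jk}(h)=\lim_{\epsilon\downarrow0}(Q_\epsilon-P_\epsilon)$.*

*Proof.* The function $f(x)=2e^{ihx}g_{jk}(x)$ is holomorphic in the open first quadrant. It extends continuously to the boundary, except at $ia_j$, with $0\le\arg(a_j+ix)\le\pi$. In the quadrant it is $O(|x|^{-1-2\nu_+})$ at infinity, so its integrals over large quarter-circles tend to zero.

By Cauchy's theorem, we may replace the path in (1.2) by the positive imaginary axis, passing to the right of $ia_j$ on a semicircle of radius $\epsilon<a_j$. At $x=it$, the number $a_j+ix=a_j-t$ has argument $0$ for $t<a_j$ and $\pi$ for $t>a_j$. Hence $f(x)\,dx$ equals $i\,w(t)\,dt$ on the lower piece and $e^{-i\pi\nu_j}w(t)\,dt$ on the upper one. Writing $S_\epsilon$ for the integral over the semicircle, we have

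$$
C^{\Re}_{jk}(h)-iC^{\Im}_{jk}(h)=iP_\epsilon+S_\epsilon+e^{-i\pi\nu_j}Q_\epsilon .
$$

If $\nu_j<\frac12$, then $S_\epsilon=O(\epsilon^{1/2-\nu_j})\to0$, and real and imaginary parts give (2.2). If $\nu_j=\frac12$, then $S_\epsilon$ tends to $\pi i$ times the residue of $f$ at $ia_j$. This limit is the real number $2\pi c_jc_ke^{-a_jh}(2a_+)^{-\nu_k-1/2}$, so imaginary parts give the last assertion. ∎

### 2.2 Comparison with existing derivations

- **Tables.** YSH take $C^{\Re}_{jk}$ from formula 3.384(9) of Gradshteyn and Ryzhik (2015), and reach lag zero through an expansion of the Whittaker function. For $C^{\Im}_{jk}$ they use formula 3.771(1) of the same book, a Hilbert transform tabulated by King (2009), and a further Hilbert transform computed in an appendix. The sequel by Yarger (2026) takes its Matérn formulas from YSH.

- **Gamma convolution.** The shortest complete derivation of $C^{\Re}_{jk}$ that we know computes the characteristic function of a gamma variable, applies Fourier inversion, and convolves two gamma densities. See Küchler and Tappe (2008, Section 3), Klar (2015) and Forrester (2023, Section 1.1). YSH also point out this connection. At lag zero the result is Cauchy's beta integral (see Richards, 2025). This route leaves $C^{\Im}_{jk}$ as a singular integral of a Whittaker function, so the second theorem still needs its own evaluations.

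- **Contour methods.** Moving a contour onto a branch cut is classical for Whittaker functions (Whittaker and Watson, 1927, Section 16.12) and for Bessel and Struve functions (Watson, 1944, Chapters VI and X). We borrow the technique from there. Analytic continuation in the shape parameters is also standard, and Forrester (2023) uses it for gamma differences.

Our contribution is to apply the deformation to the half-line integral (1.2). Proposition 2.1 then replaces the Fourier inversion, the separate sine transform and the Hilbert transform calculations all at once. For the Whittaker formula in isolation, the convolution proof is about as short as ours. The saving is in the result as a whole, where what remains is substitution, one power series and one derivative.

## 3. Cross-covariances in one dimension

We freely use Euler's beta integral and the formulas

$$
\Gamma(\tfrac12+\nu)\Gamma(\tfrac12-\nu)=\frac{\pi}{\cos\pi\nu},\qquad
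\Gamma(\nu)\Gamma(\nu+\tfrac12)=2^{1-2\nu}\sqrt\pi\,\Gamma(2\nu). \tag{3.1}
$$

### 3.1 The case of a real directional measure

For $z>0$, the Whittaker function $W_{\kappa,\mu}(z)$ is the entire function of $(\kappa,\mu)$ given, when $\mu-\kappa>-\frac12$, by

$$
W_{\kappa,\mu}(z)=\frac{z^{\mu+\frac12}e^{-z/2}}{\Gamma(\frac12+\mu-\kappa)}\int_0^\infty e^{-zu}u^{\mu-\kappa-\frac12}(1+u)^{\mu+\kappa-\frac12}\,du. \tag{3.2}
$$

It is even in $\mu$ (DLMF, 13.4.4 and Section 13.14; see also Remark 3.2).

**Theorem 3.1** (YSH, Theorem 3.1). *For all $a_j,a_k,\nu_j,\nu_k>0$,*

$$
C^{\Re}_{jk}(h)=c_jc_k\frac{\pi}{a_+}\Big(\frac{|h|}{2a_+}\Big)^{\nu_+-\frac12}e^{-a_-h}\times
\begin{cases}
W_{\nu_-,\nu_+}(2a_+|h|)/\Gamma(\nu_j+\frac12),&h>0,\\[2pt]
W_{-\nu_-,\nu_+}(2a_+|h|)/\Gamma(\nu_k+\frac12),&h<0,
\end{cases}
$$

*and*

$$
C^{\Re}_{jk}(0)=\frac{a_j^{\nu_j}a_k^{\nu_k}}{a_+^{2\nu_+}}\,\frac{\Gamma(2\nu_+)}{\sqrt{\Gamma(2\nu_j)\Gamma(2\nu_k)}}.
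$$

*When $\Im(\sigma_{jk})=0$, multiplication by $\Re(\sigma_{jk})$ gives $C_{jk}$.*

*Proof.* By (2.1) we may take $h\ge0$. Both sides are analytic in $\nu_j>0$, so we may also take $\nu_j<\frac12$. Put $z=2a_+h$ and substitute $t=a_j+2a_+u$ in $Q$. By (2.2) and (3.1),

$$
C^{\Re}_{jk}(h)=\frac{2\pi c_jc_k\,e^{-a_jh}}{(2a_+)^{2\nu_+}\Gamma(\nu_j+\frac12)}
\left[\frac1{\Gamma(\frac12-\nu_j)}\int_0^\infty e^{-zu}u^{-\nu_j-\frac12}(1+u)^{-\nu_k-\frac12}\,du\right].
$$

For $h>0$, the bracket is $z^{\nu_+-1/2}e^{z/2}W_{\nu_-,-\nu_+}(z)$ by (3.2). Evenness in $\mu$ gives the first formula.

For $h=0$, the bracket is $\Gamma(2\nu_+)/\Gamma(\nu_k+\frac12)$ by the beta integral. The second formula follows because (3.1) gives $\sqrt{2\pi}\,c_j/\Gamma(\nu_j+\frac12)=(2a_j)^{\nu_j}/\sqrt{\Gamma(2\nu_j)}$, and likewise for $k$. ∎

**Remark 3.2** (Properties of $W$ that were used). Both properties can be checked from (3.2) in the range where we need them. That integral represents $W_{\nu_-,\nu_+}(z)$ for every $\nu_j>0$, which shows analyticity in $\nu_j$. For evenness, suppose that $p=\frac12+\mu-\kappa$ and $q=\frac12-\mu-\kappa$ are positive. Writing $(1+u)^{-q}$ as a gamma integral gives

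$$
W_{\kappa,\mu}(z)=\frac{z^\kappa e^{-z/2}}{\Gamma(p)\Gamma(q)}\int_0^\infty\!\!\int_0^\infty e^{-s-t-st/z}s^{p-1}t^{q-1}\,ds\,dt,
$$

which is symmetric in $p$ and $q$.

### 3.2 The case of an imaginary directional measure

For $z>0$, the modified Bessel and Struve functions

$$
I_\nu(z)=\sum_{m\ge0}\frac{(z/2)^{2m+\nu}}{m!\,\Gamma(m+\nu+1)},\qquad
L_\nu(z)=\sum_{m\ge0}\frac{(z/2)^{2m+\nu+1}}{\Gamma(m+\frac32)\Gamma(m+\nu+\frac32)}
$$

are entire in $\nu$. For non-integer $\nu$, the Bessel function of the Matérn covariance is (DLMF, 10.27.4 and 13.18.9)

$$
K_\nu(z)=\frac{\pi}{2}\,\frac{I_{-\nu}(z)-I_\nu(z)}{\sin\pi\nu}=\sqrt{\frac{\pi}{2z}}\;W_{0,\nu}(2z). \tag{3.3}
$$

The exponential integrals are $\mathrm{Ei}(x)=-\mathrm{p.v.}\int_{-x}^\infty e^{-s}s^{-1}ds$ for $x\neq0$, and $E_1(z)=-\mathrm{Ei}(-z)$ for $z>0$. In the notation of YSH, let

$$
R(h,a,b)=-\frac{\operatorname{sign}(h)}{\pi}\Big(e^{a|h|}E_1(a|h|)+e^{-b|h|}\,\mathrm{Ei}(b|h|)\Big),\qquad h\ne0.
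$$

The Hilbert transform is

$$
\mathcal H[C](h)=\frac1\pi\lim_{\epsilon\downarrow0,\;T\uparrow\infty}\int_{\epsilon<|u|<T}\frac{C(h-u)}{u}\,du.
$$

**Theorem 3.3** (YSH, Theorem 3.11). *For all parameters and all $h$, we have $C^{\Im}_{jk}(h)=-\mathcal H[C^{\Re}_{jk}](h)$. Moreover, the following formulas hold for $h\ne0$, and as limits at $h=0$.*

1. *If $a_j=a_k=a$ and $\nu_j=\nu_k=\nu\notin\{\frac12,\frac32,\dots\}$, then*
$$
C^{\Im}_{jk}(h)=\frac{\pi\operatorname{sign}(h)}{2\cos\pi\nu}\,\frac{2^{1-\nu}}{\Gamma(\nu)}(a|h|)^\nu\big(L_{-\nu}(a|h|)-I_\nu(a|h|)\big).
$$

2. *If $\nu_j=\nu_k=\frac12$, then*
$$
C^{\Im}_{jk}(h)=\frac{\sqrt{a_ja_k}}{a_+}\times
\begin{cases}R(h,a_k,a_j),&h>0,\\ R(h,a_j,a_k),&h<0.\end{cases}
$$

3. *If $a_j=a_k=a$ and $\nu_j=\nu_k=\frac32$, then*
$$
C^{\Im}_{jk}(h)=(1+a|h|)R(h,a,a)-\frac{2ah}{\pi}e^{a|h|}\,\mathrm{Ei}(-a|h|).
$$

*When $\Re(\sigma_{jk})=0$, multiplication by $\Im(\sigma_{jk})$ gives $C_{jk}$.*

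*Proof.* The first assertion is the usual multiplier property of $\mathcal H$. By Fubini's theorem,

$$
\frac1\pi\int_{\epsilon<|u|<T}\frac{C^{\Re}_{jk}(h-u)}{u}\,du
=-i\int_{\mathbb R}e^{ihx}g_{jk}(x)\left[\frac2\pi\int_\epsilon^T\frac{\sin ux}{u}\,du\right]dx .
$$

The bracket is uniformly bounded and tends to $\operatorname{sign}(x)$, so dominated convergence applies. For the three formulas, (2.1) and continuity let us assume $h>0$.

*Claim 1.* After multiplication by $\cos\pi\nu$, both sides are analytic in $\nu>0$, so we may take $\nu<\frac12$. Put

$$
z=ah,\qquad B=\frac{\pi\,(z/2)^\nu}{\Gamma(\nu)\cos\pi\nu}.
$$

By Theorem 3.1 and (3.3), $C^{\Re}_{jk}(h)$ is the Matérn correlation $2(z/2)^\nu K_\nu(z)/\Gamma(\nu)$, and therefore

$$
\tan(\pi\nu)\,C^{\Re}_{jk}(h)=B\,\big(I_{-\nu}(z)-I_\nu(z)\big).
$$

In $P$, substitute $t=au$ and expand $e^{-zu}$, whose series converges uniformly on $[0,1]$. The beta integral and (3.1) give

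$$
\frac1{n!}\int_0^1u^n(1-u^2)^{-\nu-\frac12}\,du=\frac{\sqrt\pi\,\Gamma(\frac12-\nu)}{2^{n+1}\,\Gamma(\frac n2+1)\Gamma(\frac n2+1-\nu)}.
$$

Separating even and odd $n$, we find

$$
P=\frac{\pi}{\Gamma(\nu)\cos\pi\nu}\sum_{n\ge0}\frac{(-z/2)^n}{\Gamma(\frac n2+1)\Gamma(\frac n2+1-\nu)}
=B\,\big(I_{-\nu}(z)-L_{-\nu}(z)\big).
$$

Now (2.2) gives $C^{\Im}_{jk}(h)=B\,(L_{-\nu}(z)-I_\nu(z))$.

*Claim 2.* Here $c_jc_k=\sqrt{a_ja_k}/\pi$. Proposition 2.1 and partial fractions give

$$
C^{\Im}_{jk}(h)=\frac{\sqrt{a_ja_k}}{\pi a_+}\;\mathrm{p.v.}\!\int_0^\infty e^{-ht}\Big(\frac1{t-a_j}-\frac1{t+a_k}\Big)dt. \tag{3.4}
$$

Substitute $s=h(t-a_j)$ in the first term and $s=h(t+a_k)$ in the second. The integral becomes $-e^{-a_jh}\,\mathrm{Ei}(a_jh)-e^{a_kh}E_1(a_kh)=\pi R(h,a_k,a_j)$.

*Claim 3.* Put $z=ah$ and $r(z)=R(z,1,1)$. We have $(a^2+x^2)^{-2}=-(2a)^{-1}\partial_a(a^2+x^2)^{-1}$, and dominated convergence allows this differentiation under the integral in (1.1). The constant $c_j^2$ is $a/\pi$ at smoothness $\frac12$ and $2a^3/\pi$ at smoothness $\frac32$. Claim 2 therefore yields

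$$
C^{\Im}_{jk}(h)=-a^2\,\partial_a\big(r(ah)/a\big)=r(z)-z\,r'(z).
$$

Since $\mathrm{Ei}'(x)=e^x/x$, we have $r'(z)=-r(z)+\frac2\pi e^z\,\mathrm{Ei}(-z)$, and the claim follows. ∎

**Remark 3.4** (Range of validity). YSH also exclude integer $\nu$ from Claim 1. That restriction is not needed, and Yarger (2026) states the formula without it. At $h=0$ the value in Claims 1 and 3 is zero, by (2.1). In Claim 2, formula (3.4) remains valid at $h=0$ and gives

$$
C^{\Im}_{jk}(0)=\frac{\sqrt{a_ja_k}}{\pi a_+}\log\frac{a_k}{a_j}.
$$

### 3.3 Unequal smoothness and range parameters

YSH leave open the evaluation of $C^{\Im}_{jk}$ for general parameters. Since (2.2) does not require equal parameters, it suffices to expand $P$. Write $(b)_m=\Gamma(b+m)/\Gamma(b)$ and $\rho=a_j/(a_j+a_k)\in(0,1)$.

**Proposition 3.5.** *Let $h\ge0$ and $\nu_j\notin\{\frac12,\frac32,\dots\}$. For all $a_j,a_k,\nu_k>0$,*

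$$
C^{\Im}_{jk}(h)=\tan(\pi\nu_j)\,C^{\Re}_{jk}(h)-\frac{2c_jc_k\,a_j^{\frac12-\nu_j}e^{-a_jh}}{(2a_+)^{\nu_k+\frac12}}
\sum_{m,n\ge0}\frac{(\nu_k+\frac12)_m\,\rho^m\,(a_jh)^n}{m!\,n!\,(m+n+\frac12-\nu_j)}.
$$

*Proof.* For $\nu_j<\frac12$, substitute $t=a_j(1-u)$ in $P$. This produces the displayed prefactor times

$$
\int_0^1u^{-\nu_j-\frac12}(1-\rho u)^{-\nu_k-\frac12}e^{a_jhu}\,du.
$$

The last two factors have power series with nonnegative terms. Termwise integration and (2.2) give the formula.

For general $\nu_j$, multiply both sides by $\cos\pi\nu_j$. The functions $\cos(\pi\nu)/(\ell+\frac12-\nu)$, for $\ell=0,1,\dots$, are entire and locally bounded uniformly in $\ell$. Their coefficients in the series are summable and do not depend on $\nu_j$. Both sides are thus analytic in $\nu_j>0$, and the identity extends. ∎

**Remark 3.6** (Relation to known functions). With $\delta=\frac12-\nu_j$, the double series equals $\delta^{-1}\Phi_1(\delta,\nu_k+\frac12;\delta+1;\rho,a_jh)$, where $\Phi_1$ is Humbert's confluent hypergeometric function (Erdélyi et al., 1953, Section 5.7.1). The excluded values of $\nu_j$ are obtained as limits, and negative lags follow from (2.1). At $h=0$, the quantity is proportional to the principal-value mean of the reciprocal of a gamma difference, which was evaluated by Hendrickson (2019).

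## 4. Discussion

The different special functions in the two theorems of YSH all come from the one integrand $w$. The rotation also explains the exceptional parameters. At half-integer $\nu_j$, the branch point $ia_j$ becomes a pole, and the two terms of Proposition 3.5 can diverge while their difference stays finite.

Our argument concerns the cross-covariances on the line. We do not address closed forms in higher dimensions or the tangent processes studied in the supplement of YSH.

## References

DLMF. *NIST Digital Library of Mathematical Functions.* https://dlmf.nist.gov.

Erdélyi, A., Magnus, W., Oberhettinger, F. and Tricomi, F. G. (1953). *Higher Transcendental Functions*, Vol. I. McGraw-Hill.

Forrester, P. J. (2023). On the gamma difference distribution. arXiv:2309.09516.

Gneiting, T., Kleiber, W. and Schlather, M. (2010). Matérn cross-covariance functions for multivariate random fields. *J. Amer. Statist. Assoc.* 105, 1167–1177.

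Gradshteyn, I. S. and Ryzhik, I. M. (2015). *Table of Integrals, Series, and Products*, 8th ed. Academic Press.

Hendrickson, A. (2019). The inverse gamma-difference distribution and its first moment in the Cauchy principal value sense. *Stat. Interface* 12, 467–478.

King, F. W. (2009). *Hilbert Transforms.* Cambridge University Press.

Klar, B. (2015). A note on gamma difference distributions. *J. Stat. Comput. Simul.* 85, 3708–3715.

Küchler, U. and Tappe, S. (2008). On the shapes of bilateral Gamma densities. *Statist. Probab. Lett.* 78, 2478–2484. arXiv:1907.09856.

Richards, D. (2025). A tribute to Richard Askey, and an expansive view of some of his favorite beta integrals. arXiv:2510.12921.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, 4th ed. Cambridge University Press.

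Yarger, D. (2026). Connecting reflective asymmetries in multivariate spatial and spatio-temporal covariances. arXiv:2601.20132.

Yarger, D., Stoev, S. and Hsing, T. (2023). Multivariate Matérn models – a spectral approach. arXiv:2309.02584.
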